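# Passivity-based sliding mode control with any number of actuators: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakata, Fujimoto and Maruta constructed a family of controllers, ranging from smooth to discontinuous, whose closed loops are port-Hamiltonian with one common structure matrix. Their theorem requires full actuation and a matrix inequality on the sliding variable. We determine exactly when such a realization exists, for smooth mechanical systems with any number of inputs and sliding variables of relative degree one. It exists locally if and only if the sliding motion is exponentially stable, and this can be arranged if and only if the linearized plant is stabilizable. For a sliding variable with convex range, it exists in global product coordinates if and only if the motion on every level set is globally asymptotically and locally exponentially stable. Under full actuation, every smooth velocity field with these two properties is the sliding motion of a global design. For underactuated plants in global regular form, these properties on the sliding surface alone give a global design for radially unbounded potentials with a common lower bound on their slope. The structure matrix may then depend on the potential away from the surface, and an example shows that this is unavoidable. The surface is reached in finite time under an integral condition on the potential, also in the presence of matched disturbances dominated by the switching term.

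## 1 Introduction

The port-Hamiltonian description of a physical system separates its stored energy from its interconnection and dissipation [2]. Energy shaping seeks a feedback under which the closed loop has the same form, with an energy that is minimal at the target [3]. For underactuated mechanical systems, this usually leads to partial differential equations known as matching equations [4]. For fully actuated ones, kinetic-potential energy shaping [5] admits potentials that depend on the momentum as well as the configuration.

Sliding mode control starts from a different object, a surface on which the motion is stable [6]. A switching input brings the state to the surface in finite time and holds it there in spite of matched disturbances. In practice the switching is smoothed to reduce chattering, and stability must then be established again.

Sakata, Fujimoto and Maruta [1, Theorem 1], extending [7], joined the two methods. Their closed-loop energy is the kinetic energy plus a free potential $U$ of the sliding variable. Their structure matrix does not depend on $U$, so one design covers a switching controller and its smoothings. The plant must be fully actuated, the sliding variable must satisfy a matrix inequality, and $U$ must satisfy a power-type gradient inequality. Later work treats integral and second-order sliding modes [8, 9], observers [10] and adaptation [11]. Cucuzzella et al. [12] use passivity to design stabilizing sliding manifolds for a class of port-Hamiltonian systems. To our knowledge, the plants and sliding variables that admit the structure of [1] have not been characterized.

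This paper gives such a characterization for smooth plants and sliding variables of relative degree one. Theorem 1 replaces full actuation and the matrix inequality by exponential stability of the sliding motion, which is also necessary. The method therefore applies locally to every mechanical system with a stabilizable linearization, and no matching equation has to be solved. The same theorem gives the exact condition for a realization in global coordinates and weakens the condition on $U$ to an integral test. Theorems 2 and 3 give global designs from a sliding motion that is globally asymptotically and locally exponentially stable. The first assumes full actuation, and the second assumes a global regular form. In the underactuated case, the term that replaces the kinetic energy need not be quadratic in the momentum. The global coordinates are defined by flows and need not have a closed form.

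Several ingredients are known. The relation between passivity and stable zero dynamics goes back to [13]. A single vector field with a strict Lyapunov function has a dissipative or gradient representation under suitable conditions [3, 14, 15, 16]. Global coordinates for stable systems and for families of them are constructed in [17, 18, 19, 20, 21]. We use these ideas to obtain one smooth representation that serves all potentials at once.

Section 2 fixes the setting and recalls the result of [1]. Section 3 proves the main theorem, and Section 4 gives the global designs. Disturbances are treated in Section 5 and an example in Section 6. Section 7 concludes.

### Notation

Smooth means $C^\infty$. The Jacobian of a map $\phi$ with respect to $x$ is $\phi_x$. The symbol $\|\cdot\|$ is the Euclidean or the induced norm, and $\|a\|_\Lambda^2=a^\top\Lambda a$. Maps are *coordinates* on an open set if together they form a diffeomorphism onto an open set. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

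## 2 Preliminaries

This section describes the plant, the controllers, and the property to be characterized.

### 2.1 Port-Hamiltonian systems

We study the system

$$
\begin{pmatrix}\dot q\\ \dot p\end{pmatrix}
=\begin{pmatrix}0&I\\-I&-D_0(q,p)\end{pmatrix}\nabla H_0+\begin{pmatrix}0\\G(q)\end{pmatrix}u,
\qquad H_0=\tfrac12p^\top M(q)^{-1}p+V(q). \tag{1}
$$

Here $q,p\in\mathbb R^n$ and $u\in\mathbb R^m$, with $1\le m\le n$. All data are smooth, $M\succ0$, $D_0\succeq0$, and $G$ has rank $m$. We write (1) as $\dot x=f(x)+g(x)u$ and put $r=2n-m$. The target is the origin, and $f(0)+g(0)u^*=0$ for some $u^*$.

### 2.2 Sliding mode control

A *sliding variable* on an open set $\Omega\ni0$ is a smooth map $\sigma=\phi(x)\in\mathbb R^m$ such that $\phi(0)=0$ and $\phi_xg$ is nonsingular on $\Omega$. The input $u=(\phi_xg)^{-1}(v-\phi_xf)$ gives

$$
\dot x=F(x)+B(x)v,\qquad \dot\sigma=v, \tag{2}
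$$

where $B=g(\phi_xg)^{-1}$ and $F=f-B\phi_xf$. The field $F$ vanishes at the origin and is tangent to each *leaf* $\phi^{-1}(c)$, $c\in\phi(\Omega)$. Its restriction to $S=\phi^{-1}(0)$ is the *sliding motion*.

We call the sliding motion *exponentially stable* if its linearization at the origin is Hurwitz. We call a leaf *stable* if the restriction of $F$ to it has an equilibrium with Hurwitz linearization that attracts the entire leaf.

A *gain* is a smooth symmetric matrix $\Lambda(x)\succ0$. Given a locally Lipschitz potential $U$ with Clarke gradient $\partial U$, the controller is

$$
v=-\Lambda(x)\mu,\qquad \mu\in\partial U(\sigma). \tag{3}
$$

Solutions are the absolutely continuous solutions of the inclusion (2), (3). They include the Filippov solutions, exist locally, and can be continued while they stay in a compact subset of $\Omega$.

If $U$ is Clarke regular, for instance convex or $C^1$, then for almost every $t$

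$$
\tfrac{d}{dt}U(\sigma)=\mu^\top\dot\sigma\quad\text{for all }\mu\in\partial U(\sigma). \tag{4}
$$

Indeed, where $\sigma$ and $U\circ\sigma$ are differentiable, the right and left derivatives of $U\circ\sigma$ are the maximum and the minimum of $\mu^\top\dot\sigma$ over $\partial U(\sigma)$; compare [22].

### 2.3 Port-Hamiltonian realizations

In [1] one has $m=n$, $V=0$ and $\eta=T(q)^\top p$ with $TT^\top=M^{-1}$. Theorem 1 there assumes that $\phi_q$ and $\phi_\eta$ are nonsingular and that

$$
\Lambda:=\phi_qT\phi_\eta^\top+\phi_\eta T^\top\phi_q^\top\succ\varepsilon I,\qquad\varepsilon>0. \tag{5}
$$

Its controller is (3) with this gain. For every $U$, the closed loop is $\dot x=J\nabla(\frac12\|\eta\|^2+U(\sigma))$, where $J$ is independent of $U$ and $J+J^\top\prec0$. If $U$ is positive definite and $\|\nabla U\|\ge cU^\rho$ off the origin, with $c>0$ and $0\le\rho<1/2$, then the origin is asymptotically stable and $\sigma$ vanishes in finite time.

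The next definition keeps this structure and frees the choice of $\eta$.

**Definition 1.** A *realization* of $(\phi,\Lambda)$ on $\Omega$ consists of smooth maps $\xi:\Omega\to\mathbb R^r$ and $J:\Omega\to\mathbb R^{2n\times2n}$ such that $(\xi,\phi)$ are coordinates, $\xi(0)=0$, $J+J^\top\prec0$, and

$$
F-B\Lambda\mu=J(\xi_x^\top\xi+\phi_x^\top\mu)\quad\text{for all }x\in\Omega,\ \mu\in\mathbb R^m. \tag{6}
$$

It is *complete* if $(\xi,\phi)$ maps $\Omega$ onto $\mathbb R^r\times\phi(\Omega)$. A *local realization* is a realization on some neighborhood of the origin.

Identity (6) says that, for every $U$, the closed loop is $\dot x=J\nabla H$ with

$$
H=\tfrac12\|\xi\|^2+U(\sigma). \tag{7}
$$

## 3 Stabilization by passivity-based sliding mode control

We first construct the coordinate $\xi$ and then prove the main theorem.

### 3.1 Energy shaping along the leaves

The first lemma reduces (6) to a property of the motion on the leaves.

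**Lemma 1.** *Let $(\xi,\phi)$ be coordinates on $\Omega$ with $\xi(0)=0$, and put $b=\xi_xB$. Suppose that a smooth matrix $A(x)$ satisfies*

$$
\xi_xF=-A\xi,\qquad b\Lambda b^\top\prec2(A+A^\top). \tag{8}
$$

*Then there is a $J$ such that $(\xi,J)$ is a realization of $(\phi,\Lambda)$.*

*Proof.* Put $\Theta=(\xi,\phi)$ and

$$
\hat J=\begin{pmatrix}-A&-b\Lambda\\0&-\Lambda\end{pmatrix},\qquad J=\Theta_x^{-1}\hat J\,\Theta_x^{-\top}.
$$

We have $\Theta_x(F-B\Lambda\mu)=\hat J\binom{\xi}{\mu}$ and $\xi_x^\top\xi+\phi_x^\top\mu=\Theta_x^\top\binom{\xi}{\mu}$, which gives (6). The Schur complement of the block $2\Lambda$ in $-(\hat J+\hat J^\top)$ is $A+A^\top-\frac12b\Lambda b^\top\succ0$. Hence $J+J^\top\prec0$. ∎

Replacing $\xi$ by $\kappa\xi$, with a constant $\kappa>0$, leaves $A$ unchanged and multiplies $b$ by $\kappa$. The main task is therefore to find $\xi$ with $A+A^\top\succ0$. The next lemma does this globally. In it, $r\ge1$ and $m\ge0$ are arbitrary, and $m=0$ means that there is a single leaf.

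**Lemma 2.** *Let $\phi$ be a smooth submersion of an open set $\Omega\subset\mathbb R^{r+m}$ onto a convex set $C\subset\mathbb R^m$. Let $F$ be a smooth vector field with $\phi_xF=0$ for which every leaf is stable. Then there are smooth maps $\xi$, $A$ and $\alpha:C\to(0,\infty)$ such that $(\xi,\phi)$ is a diffeomorphism of $\Omega$ onto $\mathbb R^r\times C$ and*

$$
\xi_xF=-A\xi,\qquad A+A^\top\succeq\alpha(\phi)I. \tag{9}
$$

*In particular, $\xi$ vanishes exactly at the zeros of $F$.*

*Proof.* **Step 1: a tube around the equilibria.** Each leaf $\phi^{-1}(c)$ contains exactly one zero $e(c)$ of $F$. The implicit function theorem, applied in a chart where $\phi$ is a projection, shows that $e$ is smooth. Since $C$ is contractible, the spaces $\ker\phi_x(e(c))$ have a smooth orthonormal frame $Z(c)$. Put
$$y^0(x)=Z(c)^\top(x-e(c)),\qquad c=\phi(x).$$

The map $(y^0,\phi)$ has a nonsingular derivative at each $e(c)$. It is therefore an embedding on $\{\|x-e(c)\|<\delta\}$ when $c$ ranges over a small open set and $\delta$ is small. Points of different leaves have different images. A partition of unity on $C$ thus gives a smooth $\delta(c)>0$ such that $(y^0,\phi)$ are coordinates on $\{\|x-e(c)\|<\delta(c)\}$.

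Along $F$ we have $\dot y^0=L(c)y^0+O(\|y^0\|^2)$, locally uniformly in $c$, with $L(c)$ Hurwitz. Let $P(c)\succ0$ be the smooth solution of $PL+L^\top P=-2I$. Then $(y^0)^\top P\dot y^0\le-\frac12\|y^0\|^2$ for small $y^0$, again locally uniformly. Put
$$\alpha=1/(2\operatorname{tr}P),\qquad y=P^{1/2}y^0/\epsilon(c),$$
with a sufficiently small smooth function $\epsilon>0$. Then $(y,\phi)$ maps an open set $\mathcal N\subset\Omega$ diffeomorphically onto $\{\|y\|<3\}\times C$. On $\mathcal N$ the field reads $\dot y=\hat F(y,c)$, and

$$
y^\top\hat F(y,c)\le-\alpha(c)\|y\|^2. \tag{10}
$$

Let $\mathcal N_1$ be the part of $\mathcal N$ where $\|y\|<1$. It is forward invariant.

**Step 2: extension by the flow.** The part of $\mathcal N$ where $\|y\|\le2$ is closed in $\Omega$, because it is compact over compact subsets of $C$. Hence $\chi(\|y\|)$ extends by zero to a smooth function $\chi_1$ on $\Omega$. Choose a smooth proper function $Q:\Omega\to[0,\infty)$ and put

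$$
\omega=\chi_1+\frac{1-\chi_1}{1+(Q_xF)^2}\in(0,1].
$$

The derivative of $Q$ along $\omega F$ is bounded on each leaf. The flow $\Phi_t$ of $\omega F$ is therefore defined for all real $t$. Each forward orbit of $F$ has compact closure, on which $\omega$ has a positive minimum. Thus every trajectory of $\Phi$ enters $\mathcal N_1$.

On $\mathbb R^r$ define

$$
Y(y,c)=\chi(\|y\|)\hat F(y,c)-(1-\chi(\|y\|))\,\alpha(c)y .
$$

This field satisfies (10) everywhere and is linear outside a ball. Its flow $\Psi^c_t$ is defined for all real $t$, and every trajectory enters the open unit ball. On that ball, $Y$ is the expression of $\omega F$ in the coordinate $y$. Consequently

$$
\xi(x)=\Psi^c_{-t}\big(y(\Phi_t(x))\big),\qquad c=\phi(x),
$$

has the same value for all $t$ with $\Phi_t(x)\in\mathcal N_1$. One $t$ serves a whole neighborhood of $x$, so $\xi$ is smooth. For the same reasons,

$$
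(\xi,c)\mapsto\Phi_{-t}\big((y,\phi)^{-1}(\Psi^c_t(\xi),c)\big),\qquad t\text{ large},
$$

is well defined and smooth on $\mathbb R^r\times C$. It is the inverse of $(\xi,\phi)$.

By construction, $\xi_x\omega F=Y(\xi,c)$. Since $\omega\le1$, the field $X(\xi,c)=\xi_xF$ satisfies

$$
\xi^\top X\le-\alpha(c)\|\xi\|^2. \tag{11}
$$

**Step 3: factorization.** By (11), $X(0,c)=0$ and $X_\xi+X_\xi^\top\preceq-2\alpha I$ at $\xi=0$. Define

$$
A_0=-\int_0^1X_\xi(t\xi,c)\,dt,\qquad
A_1=\frac{\xi X^\top-X\xi^\top-(\xi^\top X)I}{\|\xi\|^2}\quad(\xi\ne0).
$$

Both matrices satisfy $A_i\xi=-X$. We have $A_0+A_0^\top\succ\alpha I$ on an open neighborhood of $\{\xi=0\}$, and $A_1+A_1^\top\succeq2\alpha I$ on $\{\xi\neq0\}$. Combining $A_0$ and $A_1$ by a partition of unity subordinate to these two sets gives (9). ∎

Extending local coordinates by the flow is the device of [18, 19], and $A_1$ is a representation of the kind used in [14]. For a single leaf, see also [21].

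### 3.2 Passivity-based sliding mode control

We use two conditions on the potential. The first is for stability and the second is for finite-time reaching. Write $s(\sigma)=\min\{\|\mu\|:\mu\in\partial U(\sigma)\}$. This function is lower semicontinuous.

**Assumption 1.** The function $U$ is positive definite, locally Lipschitz and Clarke regular, and $s(\sigma)>0$ for $\sigma\ne0$.

**Assumption 2.** There is a continuous $\gamma:(0,\infty)\to(0,\infty)$ such that $s(\sigma)^2\ge\gamma(U(\sigma))$ for $\sigma\ne0$ and $\int_0^1d\tau/\gamma(\tau)<\infty$.

We can now state the main result.

**Theorem 1.** *Consider (1) with any $1\le m\le n$, and let $\phi$ be a sliding variable on $\Omega$.*

*(a) If the sliding motion is exponentially stable, then $(\phi,\Lambda)$ has a local realization for every gain $\Lambda$. Conversely, a local realization for one gain implies that the sliding motion is exponentially stable. A sliding variable with this property exists near the origin if and only if the linearization of (1) at $(0,u^*)$ is stabilizable.*

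*(b) Let $\phi(\Omega)$ be convex. Then $(\phi,\Lambda)$ has a complete realization on $\Omega$ for some gain $\Lambda$ if and only if every leaf is stable. Necessity holds without convexity.*

*(c) Given a realization and any $U$ satisfying Assumption 1, the origin is asymptotically stable under (3), with Lyapunov function (7). Every compact sublevel set of $H$ lies in the region of attraction. That region is all of $\Omega$ if the realization is complete, $\phi(\Omega)=\mathbb R^m$, and $U$ is radially unbounded. If Assumption 2 also holds, every solution converging to the origin has $\sigma(t)=0$ for*

$$
t\ge\frac1\varepsilon\int_0^{U(\sigma(0))}\frac{d\tau}{\gamma(\tau)}, \tag{12}
$$

*where $\varepsilon>0$ is the infimum of the least eigenvalue of $\Lambda$ along the solution.*

*Proof.* We begin with necessity in (a) and (b). Setting $\mu=0$ in (6) shows that, along $F$,
$$\dot\xi=(\xi_xJ\xi_x^\top)\,\xi .$$
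The matrix in parentheses has a negative definite symmetric part, because $\xi_x$ has full row rank. Since $\xi$ is a coordinate on each leaf, the linearization at $\xi=0$ is Hurwitz. If the realization is complete, $\|\xi\|^2$ is a proper strict Lyapunov function on each leaf, so every leaf is stable.

For sufficiency in (b), take $\xi$, $A$ and $\alpha$ from Lemma 2 and put
$$\Lambda=\frac{\alpha(\phi)}{1+\operatorname{tr}(bb^\top)}\,I .$$
Then $b\Lambda b^\top\prec\alpha I\preceq A+A^\top$, and Lemma 1 applies.

For sufficiency in (a), take local coordinates $(y,\phi)$ with $y(0)=0$. By the implicit function theorem, the zeros of $F$ near the origin form a smooth graph $y=e(\sigma)$. Replace $y$ by $y-e(\sigma)$. Taylor's formula gives $y_xF=-A(x)y$, with $A$ smooth and $-A(0)$ Hurwitz. After a linear change of $y$, obtained from a Lyapunov equation, we have $A(0)+A(0)^\top\succ0$. For a given gain, $\xi=\kappa y$ with small $\kappa$ satisfies (8) at the origin, and hence near it. Lemma 1 applies again.

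Next, let $(\mathcal A,\mathcal B)$ be the linearization of (1). If the sliding motion is exponentially stable, the smooth feedback $v=-\sigma$ gives a block triangular Hurwitz linearization. Hence $(\mathcal A,\mathcal B)$ is stabilizable.

Conversely, choose $K$ and $P\succ0$ with $x^\top P(\mathcal A+\mathcal BK)x<0$ for $x\ne0$, and make the classical choice $\phi=\mathcal B^\top Px$. The matrix $\phi_xg(0)=\mathcal B^\top P\mathcal B$ is nonsingular. The range of $F_x(0)-\mathcal A$ lies in that of $\mathcal B$. For nonzero $x\in\ker\mathcal B^\top P$ we therefore have
$$x^\top PF_x(0)x=x^\top P(\mathcal A+\mathcal BK)x<0 .$$
Thus the sliding motion is exponentially stable.

It remains to prove (c). The quadratic form $(y_1,y_2)\mapsto(\xi_x^\top y_1+\phi_x^\top y_2)^\top J(\xi_x^\top y_1+\phi_x^\top y_2)$ is at most $-\nu(x)(\|y_1\|^2+\|y_2\|^2)$ for some continuous $\nu>0$. By (4) and (6), almost everywhere,

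$$
\dot H\le-\nu(x)\big(\|\xi\|^2+s(\sigma)^2\big),\qquad \dot U=-\|\mu\|_\Lambda^2. \tag{13}
$$

The function $H$ is continuous, positive definite and nonincreasing. The origin is therefore stable. Solutions that start near it, or in a compact sublevel set, remain in a compact subset of $\Omega$.

Suppose $H$ had a positive limit along such a solution. The solution would stay in a compact set not containing the origin. On that set, the positive lower semicontinuous function $\nu(\|\xi\|^2+s^2)$ has a positive minimum, and (13) would force $H\to-\infty$. Hence $H\to0$ and $x\to0$. Under the three additional conditions in (c), all sublevel sets are compact.

Finally, $\varepsilon>0$ because a convergent solution has compact closure. While $\sigma\ne0$, Assumption 2 and (13) give
$$\frac{d}{dt}\int_0^{U(\sigma)}\frac{d\tau}{\gamma(\tau)}\le-\varepsilon .$$
So $U$ vanishes by the time (12). It stays zero because it is nonincreasing. ∎

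Part (a) shows that the actuation plays no role beyond linear stabilizability. The local construction needs only the equilibria of the plant and one Lyapunov equation. The gain constructed in (b) may tend to zero at infinity; the designs of Section 4 allow uniformly positive gains.

**Remark 1.** Under the hypotheses of [1], take $\xi=\eta$, $A=\phi_\eta^{-1}\phi_qT$ and $b=\phi_\eta^{-1}$. Then (5) gives $b\Lambda b^\top=A+A^\top\succ0$, a special case of (8). The gradient inequality of [1], read for all generalized gradients, is Assumption 2 with $\gamma(\tau)=c^2\tau^{2\rho}$. We thus recover the stability and reaching conclusions of [1, Theorem 1], with the same controller and Hamiltonian, for locally Lipschitz regular potentials. These include all the potentials proposed there.

**Remark 2.** Assumption 2 is the usual integral test for finite-time convergence [23]. It is exact for potentials $U=h(\varrho)$, where $\varrho$ is any norm of $\sigma$ and $h\in C^1[0,\infty)$ is unbounded, with $h(0)=0$ and $h'>0$ on $(0,\infty)$. Off the origin, the lengths of the subgradients of a norm lie between two positive constants. Along a convergent solution, (13) therefore gives
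$$-c_2h'(\varrho)\le\dot\varrho\le-c_1h'(\varrho)$$
while $\varrho>0$, with $c_1,c_2>0$. A solution starting off $S$ reaches it in finite time if and only if $\int_0^1d\varrho/h'(\varrho)<\infty$. This is Assumption 2 with $\gamma$ a multiple of $(h'\circ h^{-1})^2$. A potential equal to $\varrho^2\log^2\varrho$ near zero passes this test, but violates the inequality of [1] for every $\rho<1/2$.

## 4 Application to global stabilization

Theorem 1(b) involves every leaf, whereas a designer usually prescribes only the sliding motion. This section obtains global results from that motion alone.

### 4.1 Fully actuated systems

Under full actuation, the other leaves can always be chosen to be stable.

**Theorem 2.** *Let $m=n$, let $w$ be a smooth vector field on $\mathbb R^n$ with $w(0)=0$, and let $\Lambda$ be any constant gain. The following are equivalent.*

*(i) The origin of $\dot q=w(q)$ is globally asymptotically stable and has a Hurwitz linearization.*

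*(ii) There is a sliding variable $\phi$ on $\mathbb R^{2n}$ with $S=\{p=M(q)w(q)\}$ such that $(\phi,\Lambda)$ has a complete realization.*

*In this case one can take*

$$
\phi=\psi(q)+N(q)p,\qquad H=\tfrac12p^\top M_{\mathrm d}(q)^{-1}p+U(\sigma),
$$

*with $\psi$ a diffeomorphism, $N$ nonsingular and $M_{\mathrm d}\succ0$. The origin is then globally asymptotically stable for every radially unbounded $U$ satisfying Assumption 1.*

*Proof.* The sliding motion on $\{p=Mw\}$ is $\dot q=w(q)$. Hence (ii) implies (i) by Theorem 1(b).

Assume (i). Lemma 2, for a single leaf, gives a diffeomorphism $\psi$ of $\mathbb R^n$ and a constant $\alpha>0$ with
$$\psi(0)=0,\qquad\psi_qw=-A(q)\psi,\qquad A+A^\top\succeq\alpha I .$$
Put $N=A^{-1}\psi_qM^{-1}$, $\zeta=Np$ and $\phi=\psi+\zeta$. Then
$$\phi=A^{-1}\psi_q(M^{-1}p-w),$$
so $\phi$ has the required zero set. The matrix $\phi_xg=NG$ is nonsingular, and $(\zeta,\phi)$ is a diffeomorphism of $\mathbb R^{2n}$.

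Since $\dot\psi=\psi_qM^{-1}p=A\zeta$, system (2) gives $\dot\zeta=-A\zeta+v$. Lemma 1 applies to $\xi=\kappa\zeta$ whenever $\kappa^2\Lambda\prec2\alpha I$. This proves (ii), with $M_{\mathrm d}^{-1}=\kappa^2N^\top N$. The last claim is Theorem 1(c). ∎

The improvement is strict even within the setting of [1]. Condition (5) forces the kinetic energy of the plant to decrease along the sliding motion. For $M=I$ and $w(q)=Wq$, this requires $W+W^\top\prec0$. It excludes, for example, the Hurwitz matrix $W=\left(\begin{smallmatrix}-1&3\\0&-1\end{smallmatrix}\right)$, whichever sliding variable describes the surface.

### 4.2 Underactuated systems

For $m<n$, a complete realization on $\mathbb R^{2n}$ may fail to exist for every sliding variable (Section 6). We show that a global port-Hamiltonian design is still possible. We assume that the regular form of sliding mode theory [6] is global.

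**Assumption 3.** The sliding variable is defined on $\mathbb R^{2n}$, and $a\mapsto\phi(q,p+G(q)a)$ is a bijection of $\mathbb R^m$ for each $(q,p)$.

This holds, in particular, for every sliding variable on $\mathbb R^{2n}$ that is affine in $p$.

Fix a continuous function $\beta:\mathbb R^m\setminus\{0\}\to(0,\infty)$. Let $\mathcal U_\beta$ be the set of radially unbounded potentials that satisfy Assumption 1 and $s\ge\beta$ off the origin. For $\beta=\min(1,\|\sigma\|)$, it contains $\|\sigma\|_1$ and all $\|\sigma\|^k$ with $1\le k\le2$.

**Theorem 3.** *Let Assumption 3 hold and let the leaf $S$ be stable. There are an open set $O\supset S$ and a continuous function $\lambda_0\ge0$, vanishing on $O$, with the following property. For every gain $\Lambda\succeq\lambda_0I$ there is a diffeomorphism $(\xi,\phi)$ of $\mathbb R^{2n}$, with $\xi(0)=0$, such that for every $U\in\mathcal U_\beta$:*

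*(a) The closed loop is port-Hamiltonian on $\mathbb R^{2n}$ with Hamiltonian (7). Its structure matrix is locally bounded and has a negative definite symmetric part. On $O$, this matrix is smooth and independent of $U$, and it gives a realization. Outside $O$ it may depend on $\mu$.*

*(b) The origin is globally asymptotically stable with Lyapunov function (7). Under Assumption 2, every solution has $\sigma(t)=0$ for the times (12).*

*Conversely, if a local realization exists and (3) is globally asymptotically stabilizing for one $U$ satisfying Assumption 1, then $S$ is stable.*

*Proof.* **Step 1: regular form.** Since $\mathbb R^n$ is contractible, $G$ has a smooth full rank left annihilator $G^\perp$. The map $z=(q,G^\perp(q)p)$ is a submersion onto $\mathbb R^r$. Its fibers are the sets $\{(q,p+Ga):a\in\mathbb R^m\}$, and $z_xg=0$. By Assumption 3 and the nonsingularity of $\phi_xg$, the pair $(z,\phi)$ is a diffeomorphism of $\mathbb R^{2n}$. System (2) becomes
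$$\dot z=h(z,\sigma),\qquad\dot\sigma=v .$$
By Lemma 2 for a single leaf, we may change $z$ so that
$$h(z,0)=-A_*(z)z,\qquad A_*+A_*^\top\succeq8aI$$
for a constant $a>0$.

**Step 2: shifting the equilibria.** The matrix $h_z(0,0)=-A_*(0)$ is nonsingular. For small $\delta>0$ there is thus a smooth $e(\sigma)$ on $\|\sigma\|<3\delta$ with $e(0)=0$ and $h(e(\sigma),\sigma)=0$. We take $\delta$ so small that $\|e\|<1$ and $\|e\|\max|\chi'|\le1/2$. Put
$$\zeta=z-\chi(\|z\|)\,\chi(\|\sigma\|/\delta)\,e(\sigma).$$
Since $\|\zeta_z-I\|\le1/2$, the pair $(\zeta,\sigma)$ is again a diffeomorphism of $\mathbb R^{2n}$. In these coordinates $\dot\zeta=X(\zeta,\sigma)+bv$, where $X=\zeta_zh$ and $b=\zeta_\sigma$. The matrix $b$ has compact support. Moreover $X(\zeta,0)=-A_*(\zeta)\zeta$, and $X(0,\sigma)=0$ for $\|\sigma\|<\delta$.

The matrix
$$\tilde A=A_*(\zeta)-\int_0^1\big(X_\zeta(t\zeta,\sigma)-X_\zeta(t\zeta,0)\big)\,dt$$
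equals $A_*$ on $S$ and satisfies $X=-\tilde A\zeta$ for $\|\sigma\|<\delta$. The open set
$$O_1=\{\|\sigma\|<\delta,\ \tilde A+\tilde A^\top\succ4aI\}$$
contains the closed set $S$. Choose a smooth $\vartheta$ with values in $[0,1]$, supported in $O_1$ and equal to $1$ on an open set $O\supset S$. Put $A=\vartheta\tilde A+2a(1-\vartheta)I$ and $R=X+A\zeta$. Then

$$
\dot\zeta=-A\zeta+R+bv,\qquad A+A^\top\succeq4aI,\qquad R=0\text{ on }O. \tag{14}
$$

**Step 3: the structure matrix.** Let $\lambda_0=\|R\|^2/\beta(\sigma)^2$ off $S$, and $\lambda_0=0$ on $S$. This function is continuous, since $R$ vanishes on $O$. Let $\Lambda\succeq\lambda_0I$ be a gain. The number $\ell=\max_x\|b\Lambda^{1/2}\|$ is finite because $b$ has compact support. Choose $\kappa>0$ with
$$\kappa^2(1+\ell)^2\le2a,$$
and put $\xi=\kappa\zeta$.

Define $E=R\mu^\top/\|\mu\|^2$ off $S$ and $E=0$ on $S$. Then $E\mu=R$, and the closed loop is

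$$
\begin{pmatrix}\dot\xi\\ \dot\sigma\end{pmatrix}
=\begin{pmatrix}-A&\kappa(E-b\Lambda)\\0&-\Lambda\end{pmatrix}
\begin{pmatrix}\xi\\ \mu\end{pmatrix}. \tag{15}
$$

Since $\|\mu\|\ge\beta(\sigma)$ off $S$, we have $\|Ey_2\|\le\sqrt{\lambda_0}\,\|y_2\|\le\|y_2\|_\Lambda$ for all $y_2$. The matrix in (15) is therefore locally bounded, and its quadratic form at $(y_1,y_2)$ is at most

$$
-2a\|y_1\|^2+\kappa(1+\ell)\|y_1\|\|y_2\|_\Lambda-\|y_2\|_\Lambda^2
\le-a\|y_1\|^2-\tfrac12\|y_2\|_\Lambda^2 .
$$

As $E=0$ on $O$, this proves (a). It also gives (13). Since $H$ is radially unbounded, the proof of Theorem 1(c) yields (b).

For the converse, note that $0\in\partial U(0)$. Every trajectory of $F$ on $S$ is therefore a closed-loop solution and converges to the origin. The linearization is Hurwitz by Theorem 1(a). ∎

The lower bound on the gain is active only away from the surface. The gain on the surface, which sets the switching amplitude, remains free. One gain and one function $\xi$ serve the entire class $\mathcal U_\beta$.

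## 5 Robustness analysis

Suppose now that the plant receives $u+d$, where $d$ is measurable in time and $\|d\|\le\bar d(x)$ for a continuous function $\bar d$. Then (2) holds with $v=-\Lambda\mu+\phi_xg\,d$. The next theorem shows that only a constant weight in the energy has to change.

**Theorem 4.** *In the setting of Theorem 1(c) or Theorem 3, suppose that for some $\theta\in[0,1)$*

$$
\|\Lambda^{-1/2}\phi_xg\|\,\bar d(x)\le\theta\|\mu\|_\Lambda
\quad\text{whenever }\sigma\ne0,\ \mu\in\partial U(\sigma). \tag{16}
$$

*Then the stability and reaching conclusions of Theorem 1(c), respectively Theorem 3(b), hold for the disturbed system, with $H$ replaced by*
$$H_\theta=\tfrac{1-\theta}{16}\|\xi\|^2+U(\sigma)$$
*and the time in (12) divided by $1-\theta$.*

*Proof.* When $\sigma\ne0$, (4) and (16) give

$$
\dot U\le-(1-\theta)\|\mu\|_\Lambda^2,\qquad\|v\|_{\Lambda^{-1}}\le2\|\mu\|_\Lambda. \tag{17}
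$$

For a realization, apply (6) with $-\Lambda^{-1}v$ in place of $\mu$. This gives
$$\xi^\top\dot\xi\le-\nu\|\xi\|^2+\|v\|_{\Lambda^{-1}}^2 .$$
In the setting of Theorem 3, equation (14) gives
$$\xi^\top\dot\xi\le-2a\|\xi\|^2+\kappa\|\xi\|\big(\|R\|+\ell\|v\|_{\Lambda^{-1}}\big),\qquad \|R\|\le\|\mu\|_\Lambda .$$
In the second case put $\nu=a$ and use Young's inequality with $\kappa^2(1+\ell)^2\le2a$. In both cases we obtain $\xi^\top\dot\xi\le-\nu\|\xi\|^2+4\|\mu\|_\Lambda^2$ for $\sigma\neq0$. Hence

$$
\dot H_\theta\le-\tfrac{1-\theta}{8}\nu\|\xi\|^2-\tfrac{1-\theta}{2}\|\mu\|_\Lambda^2 .
$$

At almost every time with $\sigma=0$ we have $v=\dot\sigma=0$ and $\dot U=0$. In the second case also $R=0$. At those times $\dot H_\theta\le-\frac{1-\theta}{8}\nu\|\xi\|^2$.

Since $s(0)=0$, the first inequality of (13) holds for $H_\theta$ with another continuous positive $\nu$. The proof of Theorem 1(c) now applies, with (17) in place of the identity for $\dot U$. ∎

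For $U=\|\sigma\|$ or $U=\|\sigma\|_1$ and $\Lambda=\lambda(x)I$, condition (16) holds if $\theta\lambda\ge\|\phi_xg\|\bar d$. Theorem 3 places no upper bound on the gain. Under its hypotheses, matched disturbances with any known continuous bound can therefore be rejected globally and exactly.

## 6 Example

We illustrate the results on the normalized inertia wheel pendulum, with both angles taken in $\mathbb R$:

$$
\dot q=p,\qquad\dot p_1=\sin q_1-u,\qquad\dot p_2=u .
$$

This is (1) with $M=I$, $D_0=0$, $V=\cos q_1$ and $G=(-1,1)^\top$. It is underactuated, so [1] does not apply. In the spirit of the backstepping design in [24], put
$$L=p_1+p_2,\qquad y=q_1+q_2+L,\qquad k=q_1+\arctan y,$$
and define

$$
\sigma=k+\dot k=k+p_1+\frac{L+\sin q_1}{1+y^2}.
$$

Replacing $p$ by $p+Ga$ changes $\sigma$ by $-a$. Hence $\phi_xg=-1$ and Assumption 3 holds. The variables $(y,L,k,\sigma)$ are global coordinates, and the motion on the leaf $\sigma=c$ is

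$$
\dot y=L+\sin(k-\arctan y),\qquad\dot L=\sin(k-\arctan y),\qquad\dot k=c-k .
$$

We claim that this leaf is stable for $|c|<\pi/2$. Put

$$
j(y)=\sin(\arctan y-c)=\frac{(y-\tan c)\cos c}{\sqrt{1+y^2}},\qquad
W=\tfrac12L^2+\int_{\tan c}^yj(\tau)\,d\tau .
$$

The function $W$ is nonnegative and radially unbounded in $(y,L)$. It satisfies $\dot W\le-j^2+|L+j|\,|k-c|$, and $|L+j|\le2+W$. Therefore

$$
\frac{d}{dt}\big(\log(2+W)+2|k-c|\big)\le-\frac{j^2}{2+W}-|k-c| .
$$

By the invariance principle, every solution converges to $(y,L,k)=(\tan c,0,c)$. The linearization there has characteristic polynomial $(\lambda+1)(\lambda^2+\lambda\cos^2c+\cos^2c)$, which is Hurwitz. This proves the claim.

Theorem 1(b) now gives a complete realization on $\{|\sigma|<\pi/2\}$. Theorems 3 and 4 give global stabilization of the upright position, with finite-time reaching and disturbance rejection for $U=|\sigma|$.

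Near the origin the energy is explicit. With $\tilde y=y-\tan\sigma$ and $\tilde k=k-\sigma$, the construction in Theorem 1(a) allows

$$
H=\kappa^2\big(\tilde y^2-\tilde yL+\tfrac32L^2+\tilde k^2\big)+U(\sigma)
$$

for small $\kappa$. Indeed, along the linearized sliding motion the bracket has derivative $-y^2-L^2+(y+2L)k-2k^2$, which is negative definite.

Finally, no sliding variable for this plant has a complete realization on $\mathbb R^4$. If one did, (6) would identify the zeros of $F$ with $\{\xi=0\}$, which is diffeomorphic to the connected set $\phi(\mathbb R^4)$. But the zeros of $F$ are the points where $f$ lies in the range of $g$. They form the disconnected set $\{p=0,\ \sin q_1=0\}$.

It follows that the structure matrix in Theorem 3 cannot be made smooth and independent of $U$ on the whole space. If such a matrix served both $U$ and $2U$, identity (6) would hold for two values of the scalar $\mu$ at each point off $S$. It would then hold for all $\mu$, and also on $S$ by continuity, giving a complete realization.

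## 7 Conclusion

We have characterized the sliding variables of relative degree one that admit the port-Hamiltonian structure of [1], as formulated in Definition 1. Locally, the condition is exponential stability of the sliding motion, whatever the number of actuators. For a complete realization over a convex range, it is stability of every leaf. A stable sliding surface alone gives a global design when it is the graph of a velocity field of a fully actuated plant. It also does so for underactuated plants in global regular form, where the structure matrix must in general depend on the potential away from the surface. The results concern regulation by state feedback, and trajectory tracking for underactuated plants is not treated.
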